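\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times, amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BB}{BB}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\heta}{\hat{\eta}}

\title{Short Proofs for Measuring Uncertainty Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ciosek} certify the $L_1$ calibration error of a binary classifier in two settings, and we simplify the proofs in both. First, we prove their main bound, for calibration functions of bounded variation, by applying one elementary inequality twice. The estimator and hypotheses are theirs, and our bound is slightly smaller. Second, we obtain their derivative bounds for perturbed classifiers, with the same constants, directly from the quotient rule. The kernel certificate that they pair with these derivative bounds is false as stated. We give a counterexample and a short proof of a corrected version.
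\end{abstract}

\section{Introduction}
A classifier is calibrated when its scores agree with the frequencies of the events they predict. Anyone who acts on the scores would like a certificate, computed from finite data, that the disagreement is small. No useful certificate is available for every classifier \citep{lee}, so some structure is needed.

\citet{ciosek} offer two ways to get it. One is to assume that the calibration function has bounded variation and to estimate it by total variation denoising (their Proposition~1). The other is to add noise to the scores, which makes the calibration function smooth (their Lemma~1), and then to use a kernel smoother (their Proposition~2). The first of these results rests on four lemmas and two corollaries, and the second on nine lemmas and two corollaries. This paper shows that much less is needed.

\paragraph{Contributions} We treat the bounded variation result as the main theorem, and we address the other two as well.
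\begin{enumerate}
\item \textbf{A short proof under bounded variation.} Proposition~\ref{prop-bv} implies the original bound for every sample size, variation bound and confidence level. Apart from the concentration inequalities that the original proof also cites, it uses only Koksma's inequality, which we prove in a few lines.
\item \textbf{Short proofs under bounded derivatives.} Lemma~\ref{lem-pert} is the original perturbation lemma. Proposition~\ref{prop-smooth} replaces the kernel certificate, which does not hold at its stated confidence level.
\end{enumerate}

\section{Preliminaries}
\paragraph{Calibration Function} A score $s\in[0,1]$ has an arbitrary distribution $P$, possibly with atoms. Its label $y\in\{0,1\}$ has conditional mean $\eta(s)$. For a measure $\mu$ we write $\mu f=\int f\,d\mu$. If $f$ depends on the data, the data are held fixed in this integral.

\paragraph{Datasets} We observe i.i.d.\ pairs $(s_i,y_i)$, indexed by a training set $T$ of size $n\ge2$ and a disjoint validation set $U$ of size $m\ge 1$. The empirical distributions of their scores are $P_T$ and $P_U$. The training residuals are $\xi_i=y_i-\eta(s_i)$. Sums over $i$ run over $T$, and all confidence parameters lie in $(0,1)$.

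\paragraph{Main Objective} Given a surrogate $\heta:[0,1]\to[0,1]$ fitted on the training set, put $r(s)=|s-\heta(s)|$. We want to bound
\[
\boxed{\CE=\int|s-\eta(s)|\,dP(s)}
\]
by the validation average $P_Ur$ plus computable terms.

\section{Structure of Results}
\paragraph{Main Proof Technique} Like \citet{ciosek}, we bound the distance from $\heta$ to $\eta$ by using the optimality of the denoiser. They compare the denoiser with $\eta$. The noise then has a constant component that the penalty does not control. They split it off with a projection, compute the pseudo-inverse of the difference matrix from the inverse of a tridiagonal matrix, and solve a quadratic inequality. A separate integration by parts, with a random boundary term, takes them from the sample to the population.

We compare the denoiser with \emph{$\eta$ shifted by the mean residual}. The shift leaves the penalty unchanged and turns the label noise into a signed measure of total mass zero. The sampling error $P-P_T$ is another such measure. One lemma handles both, and none of the steps just listed is needed.

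Write $\TV(f)$ for the total variation of $f$ on $[0,1]$, and call the sets $(t,1]$ and $[t,1]$ \emph{rays}. The lemma is a form of the inequality of \citet{koksma} and is proved in Appendix~\ref{app-koksma}.

\begin{lemma}[Koksma's Inequality]\label{lem-koksma}
Let $\mu$ be a finite signed measure on $[0,1]$ of total mass zero, with $|\mu(I)|\le\Delta$ for every ray $I$. Then $|\mu f|\le\Delta\TV(f)$ for every $f$ of bounded variation.
\end{lemma}

\paragraph{Concentration} We cite three standard inequalities. Each holds with probability at least $1-\delta$.

Given the training scores, the $\xi_i$ are independent and centered, and each lies in an interval of length one. So, conditionally on these scores and for any vector $a$ determined by them, \citet[Theorem~2]{hoeffding} gives
\begin{equation}\label{eq-hoeffding}
\sum_i a_i\xi_i\le\|a\|_2\sqrt{\tfrac12\ln(1/\delta)}.
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} gives
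\begin{equation}\label{eq-dkw}
\sup_{\text{rays }I}|P(I)-P_T(I)|\le\sqrt{\frac{\ln(2/\delta)}{2n}}.
\end{equation}
Finally, let $f:[0,1]\to[0,1]$ be determined by the training set, and let $\hat\sigma_f^2=P_U(f-P_Uf)^2$. The empirical Bernstein inequality \citep[Theorem~1]{audibert} gives, conditionally on the training set,
\begin{equation}\label{eq-bernstein}
|Pf-P_Uf|\le\BB(f,\delta):=\sqrt{\frac{2\hat\sigma_f^2\ln(3/\delta)}{m}}+\frac{3\ln(3/\delta)}{m}.
\end{equation}

\section{Certifying Calibration Under Bounded Variation}
\paragraph{TV Denoising} Set
\[
\lambda=\sqrt{\frac{\ln(4(n-1)/\delta_1)}{8n}},\qquad
\tau=\sqrt{\frac{\ln(4/\delta_1)}{2n}},\qquad
\varepsilon=\sqrt{\frac{\ln(2/\delta_2)}{2n}}.
\]
The surrogate $\heta$ of \citet{ciosek} minimizes
\[
J(f)=\frac1{2n}\sum_i\bigl(y_i-f(s_i)\bigr)^2+\lambda\TV(f)
\]
over the $[0,1]$-valued step functions that keep their value from each training score until the next.\footnote{Tied scores share one fitted value, as the original identification of the fitted values with $\heta(s_i)$ requires. Below the smallest training score, where the original definition is silent, $\heta$ takes the first fitted value.} It therefore minimizes $J$ over \emph{all} real functions on $[0,1]$. Indeed, neither term of $J$ increases when we clip $f$ to $[0,1]$, or when we replace $f$ by the step function with the same values at the training scores. Write $\hat V=\TV(\heta)$.

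\paragraph{Bounding the Calibration Error} We can now state and prove the main result.

\begin{prop}[CE Bound under Bounded Variation]\label{prop-bv}
Suppose that $\TV(\eta)\le V$. With probability at least $1-\delta_1-\delta_2$,
\begin{equation}\label{eq-reconstruction}
P|\heta-\eta|\le\tau+2\sqrt{\lambda V}+(V+\hat V)\varepsilon.
\end{equation}
Consequently, with probability at least $1-\delta_1-\delta_2-\delta_4$,
\begin{equation}\label{eq-main}
|\CE-P_Ur|\le\BB(r,\delta_4)+\tau+2\sqrt{\lambda V}+(V+\hat V)\varepsilon.
\end{equation}
\end{prop}

\begin{proof}
Let $c=\frac1n\sum_i\xi_i$, and let $\mu$ put mass $(\xi_i-c)/n$ at $s_i$ for each $i$. Its total mass is zero. If a ray $I$ contains $s_i$ for exactly $k$ indices $i$, then
\[
\mu(I)=\sum_i a_i\xi_i,\qquad a_i=\frac{\mathbf 1\{s_i\in I\}-k/n}{n},\qquad
\|a\|_2^2=\frac{k(n-k)}{n^3}\le\frac1{4n}.
\]
Rays are nested, so at most $n-1$ nonzero vectors $a$ occur. Apply \eqref{eq-hoeffding} to each of them, with both signs, at level $\delta_1/(4(n-1))$. Apply it also to $\pm c$ at level $\delta_1/4$, and apply \eqref{eq-dkw} at level $\delta_2$. With probability at least $1-\delta_1-\delta_2$ we get
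\[
|c|\le\tau,\qquad |\mu(I)|\le\lambda\quad\text{and}\quad|(P-P_T)(I)|\le\varepsilon\quad\text{for all rays }I.
\]

Work on this event and put $e=\heta-\eta-c$. Then $\TV(|e|)\le\TV(e)\le V+\hat V$ and $y_i-\heta(s_i)=(\xi_i-c)-e(s_i)$. Expand the squares in $J(\heta)\le J(\eta+c)$ and apply Lemma~\ref{lem-koksma} to $\mu$:
\[
\tfrac12P_Te^2\;\le\;\mu e+\lambda(V-\hat V)\;\le\;\lambda(V+\hat V)+\lambda(V-\hat V)\;=\;2\lambda V.
\]
Now apply Lemma~\ref{lem-koksma} to $P-P_T$, and then Cauchy--Schwarz:
\[
P|e|\;\le\;P_T|e|+(V+\hat V)\varepsilon\;\le\;2\sqrt{\lambda V}+(V+\hat V)\varepsilon.
\]
Adding $|c|\le\tau$ gives \eqref{eq-reconstruction}. Since $|\CE-Pr|\le P|\heta-\eta|$, applying \eqref{eq-bernstein} to $r$ gives \eqref{eq-main}.
\end{proof}

\paragraph{Recovering the Original Statement} Proposition~1 of \citet{ciosek} asserts\footnote{It prints the factor $1/|T|$ in front of the sum over the validation set. This is a misprint, since its proof uses the validation average.} that, with probability at least $1-\delta_1-\delta_2-\delta_3-\delta_4$,
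\[
\CE\le P_Ur+\BB(r,\delta_4)+\mathrm{TVB}+\mathrm{PTB}.
\]
Their constants are $t_1=\sqrt n\,\tau$ and $t_2=n\lambda$, and their two error terms are
\begin{align*}
\mathrm{TVB}&=\sqrt{\frac{2t_1^2+2t_1\sqrt{t_1^2+4t_2V}+4t_2V}{n}}
=\tau+\sqrt{\tau^2+4\lambda V}\;\ge\;\tau+2\sqrt{\lambda V},\\
\mathrm{PTB}&=(V+\hat V)\varepsilon+\sqrt{\frac{\ln(2/\delta_3)}{2n}}\;\ge\;(V+\hat V)\varepsilon.
\end{align*}
So \eqref{eq-main} implies their statement, and \eqref{eq-reconstruction} implies their reconstruction bound $P|\heta-\eta|\le\mathrm{TVB}+\mathrm{PTB}$. The term with $\delta_3$, which they introduce for a possible atom at zero, is not needed.

\section{Certifying Calibration Under Bounded Derivatives}
\paragraph{Smoothness By Perturbation} Let $x\in[0,1]$ be the score of an arbitrary classifier, and fix $h>0$. The perturbed classifier outputs a score $s\in[0,1]$, drawn independently of the label given $x$, with density
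\[
k(s\mid x)=\frac1{Z(x)}\sech\Bigl(\frac{s-x}{h}\Bigr),\qquad
Z(x)=\int_0^1\sech\Bigl(\frac{u-x}{h}\Bigr)du.
\]

\begin{lemma}[Derivatives After Perturbation]\label{lem-pert}
The calibration function of the perturbed classifier is twice differentiable, with $|\eta'|\le\frac1{2h}$ and $|\eta''|\le\frac3{2h^2}$ on $[0,1]$.
\end{lemma}

The proof is in Appendix~\ref{app-pert}. The original argument writes both derivatives as covariances under a reweighted measure and bounds these through variances. We use only that the inequalities $|f'|\le f/h$ and $|f''|\le f/h^2$ are preserved by nonnegative mixtures.

\paragraph{The Kernel Surrogate} Let $w_i(s)\ge0$ be weights that sum to one and are determined by the training scores, such as Nadaraya--Watson weights. In this section $\heta(s)=\sum_iw_i(s)y_i$. Proposition~2 of \citet{ciosek} assumes $|\eta'|\le b_1$ and $|\eta''|\le b_2$, and concerns the inequality
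\begin{equation}\label{eq-kernel}
\CE\le P_Ur+P_Ug+\BB(r,\delta_1)+R\BB(g/R,\delta_2),
\end{equation}
where $R$ is a constant upper bound on
\begin{equation}\label{eq-g}
g(s)=b_1\sum_iw_i(s)|s-s_i|+\frac{b_2}2\sum_iw_i(s)(s-s_i)^2+\frac12\|w(s)\|_2.
\end{equation}
It claims that \eqref{eq-kernel} holds with probability $1-\delta_1-\delta_2$, conditionally on the training set.

\paragraph{Why a Correction Is Needed} Let every score be $0$ and let $\eta\equiv\frac12$, so that $\CE=\frac12$ and $w_i(0)=1/n$. Take $m=n$, fix $\delta_1,\delta_2$, and let $\bar y$ be the mean training label. Both empirical variances vanish, so \eqref{eq-kernel} reads
\[
\frac12\le\bar y+\frac1{2\sqrt n}+O(1/n).
\]
By the central limit theorem, this fails with probability tending to $\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function. When it fails, it fails for every validation set. So the conditional claim is false. The unconditional version is also false once $\delta_1+\delta_2\le0.15$. The faulty step in the original proof replaces the realized error $|\heta-\eta|$ by its mean over the training labels.

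\paragraph{Bounding the Calibration Error} It is enough to change the coefficient of $\|w(s)\|_2$ in \eqref{eq-g} and to count the training labels as random. The term with $b_2$ may be kept or dropped.

\begin{prop}[Corrected CE Bound under Bounded Derivatives]\label{prop-smooth}
Let $\eta$ be $b_1$-Lipschitz and let $\kappa=\sqrt{\frac12\ln(1/\delta_3)}$. Let $g:[0,1]\to[0,R]$ be determined by the training scores and satisfy
\[
g(s)\ge b_1\sum_iw_i(s)|s-s_i|+\kappa\|w(s)\|_2.
\]
Then, conditionally on the training scores, \eqref{eq-kernel} holds with probability at least $1-\delta_1-\delta_2-\delta_3$.
\end{prop}

\begin{proof}
Let $\phi(s)=\sign(s-\eta(s))$, which does not depend on the data. Multiplying $s-\eta(s)=(s-\heta(s))+(\heta(s)-\eta(s))$ by $\phi(s)$ gives
\[
|s-\eta(s)|\le r(s)+b_1\sum_iw_i(s)|s-s_i|+\sum_i\phi(s)w_i(s)\,\xi_i.
\]
Integrate against $P$. The last term becomes $\sum_ia_i\xi_i$ with $a_i=P(\phi w_i)$, and $\|a\|_2\le P\|w\|_2$ by the triangle inequality. By \eqref{eq-hoeffding}, this term is at most $\kappa P\|w\|_2$ with probability at least $1-\delta_3$. In that case $\CE\le Pr+Pg$. Now apply \eqref{eq-bernstein} to $r$ and to $g/R$.
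\end{proof}

With coefficient $\kappa$, the failure probability in the example above tends to $\Phi(-2\kappa)$. Since $\ln\Phi(-2\kappa)\sim-2\kappa^2=\ln\delta_3$, our choice of $\kappa$ is asymptotically the smallest possible as $\delta_3\to0$.

\section{Related Work}
\paragraph{Certified Calibration} The estimators, the perturbation kernel and the original form of all three results are due to \citet{ciosek}. We know of no other proofs of their bounds. \citet{chatterjee} also work under bounded variation, but they study a rank statistic for the squared calibration error.

\paragraph{Total Variation Denoising} Comparing objective values and letting the penalty absorb the noise is the standard argument for slow rates \citep{bhaskar, hutter, ortelli}. The original proof follows \citet{hutter}, whose pseudo-inverse is suited to general graphs. The link between total variation and partial sums of residuals is familiar from the taut string description of the denoiser \citep{mammen}. Removing an unpenalized intercept by centering is routine for the lasso.

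\paragraph{Discrepancy} Lemma~\ref{lem-koksma} is classical \citep{koksma}; see \citet{aistleitner} for general measures. The population transfer lemma of \citet{ciosek} is a version of it with an extra term. Our observation is that, after the shift, the same lemma also carries the analysis of the denoiser.

\paragraph{Perturbation and Smoothing} \citet{chidambaram} make the calibration error estimable by adding noise to logits. \citet{ciosek2} show that the $\sech$ perturbation makes the calibration function analytic. The sign function in Proposition~\ref{prop-smooth} comes from the well-known dual form of the calibration error, surveyed by \citet{gopalan}.

\section{Practical Advice}
Certificates computed from the original bounded variation formula remain valid, and \eqref{eq-main} tightens them without refitting. Kernel certificates should be recomputed with the coefficient $\kappa$ of Proposition~\ref{prop-smooth}.

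\section{Conclusions}
The bounded variation certificate follows from standard concentration, one comparison of objective values and two uses of Koksma's inequality. The perturbation lemma follows from the quotient rule. The corrected kernel certificate needs one use of Hoeffding's inequality before the validation step.

\section{Limitations}
We do not improve the rate of the bounded variation certificate. Proposition~\ref{prop-smooth} is not the original kernel statement: its probability also ranges over the training labels, and its noise coefficient grows with the confidence level. The counterexample shows that the original statement cannot be proved.

\appendix

\section{Koksma's Inequality}\label{app-koksma}
\begin{proof}[Proof of Lemma~\ref{lem-koksma}]
If $f$ is nondecreasing, then $f(s)=f(0)+\int_{f(0)}^{f(1)}\mathbf 1\{f(s)>u\}\,du$, and each set $\{f>u\}$ is a ray. Since $\mu$ has total mass zero, Fubini's theorem gives
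\[
|\mu f|=\Bigl|\int_{f(0)}^{f(1)}\mu(\{f>u\})\,du\Bigr|\le\Delta\,\bigl(f(1)-f(0)\bigr).
\]
In general, let $v(s)$ be the variation of $f$ on $[0,s]$. Then $f$ is the difference of the nondecreasing functions $(v+f)/2$ and $(v-f)/2$, whose increases over $[0,1]$ add up to $\TV(f)$.
\end{proof}

\section{Score Perturbation}\label{app-pert}
\begin{proof}[Proof of Lemma~\ref{lem-pert}]
Taking expectations over the original pair $(x,y)$, put
\[
N(s)=\mathbb E[y\,k(s\mid x)],\qquad M(s)=\mathbb E[(1-y)\,k(s\mid x)],\qquad D=N+M>0.
\]
Bayes' rule gives $\eta=N/D$. From $\sech'=-\tanh\cdot\sech$ and $\sech''=(2\tanh^2-1)\sech$ we get $|\partial_s^jk|\le k/h^j$ for $j=1,2$. The kernel is bounded because $Z\ge\sech(1/h)$, so we may differentiate under the expectations. Hence $|F^{(j)}|\le F/h^j$ for $F=N,M,D$ and $j=1,2$.

Let $W=N'M-NM'$, so that $W'=N''M-NM''$. Since $NM\le D^2/4$, the quotient rule gives
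\[
|\eta'|=\frac{|W|}{D^2}\le\frac{2NM}{hD^2}\le\frac1{2h},\qquad
|\eta''|=\Bigl|\frac{W'}{D^2}-2\eta'\frac{D'}{D}\Bigr|\le\frac{2NM}{h^2D^2}+\frac1{h^2}\le\frac3{2h^2}.\qedhere
\]
\end{proof}

\end{document}
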